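# Optimal Pairwise Algorithms under Bounded Cardinality Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $n$ elements maximizing a submodular function that can be evaluated only on small sets. Downie, Gharesifard and Smith bounded the performance of a pairwise algorithm in terms of the 2-cardinality curvature $\tau$. We ask for the best ratio attainable at a given curvature. For coverage functions we determine it asymptotically for all $2/n\le\tau\le1$. When $\theta=n\tau\ge2$ is fixed, it equals $(1-e^{-\lambda})/\lambda$ with $\lambda=1+\theta/4$, which for large $\theta$ is eight times their guarantee. For all functions with supermodularity of conditioning and small curvature, we determine the ratio for $\theta\le2$, and within a factor $12/13$ for larger $\theta$. Our algorithms run in polynomial time and evaluate only singletons and pairs. For fixed $\theta$, the impossibility results persist when all sets of size $o(\sqrt n)$ and $o(n)$, respectively, can be evaluated.

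## I. Introduction

Greedy selection maximizes a monotone submodular function under a cardinality constraint to within a factor $1-1/e$ [2], and it is widely used in sensing and control [3]. This guarantee presumes that the objective can be evaluated on sets as large as the solution. Consider instead a planner who must place $n$ sensors, and who has surveyed only the area seen by each candidate and by each pair of candidates.

Downie, Gharesifard and Smith [1] formalized this situation. They showed that values on sets of size at most $k$ cannot guarantee more than $k/n$ of the optimum. They also introduced the 2-cardinality curvature $\tau$, the largest fraction of an element's value that one other element can make redundant. Under a condition called supermodularity of conditioning, their *pessimistic algorithm* has a guarantee that tends to $1-e^{-1/(2\theta)}$ when $\theta=n\tau\ge1$ is fixed.

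Their hard function violates supermodularity of conditioning, so it says nothing about the quality of this guarantee. We therefore ask: what is the best ratio at a given cardinality curvature, and does it improve if the planner also surveys triples or larger sets?

*Statement of Contributions:* Let $\bar\tau=\min\{\tau,2/3\}$, and define

$$
\phi(t)=\frac{1-e^{-t}}{t},\qquad
\Gamma(\tau)=\frac4{\bar\tau}+\frac{\bar\tau}{1-\bar\tau},\qquad
U(\theta)=\begin{cases}1-\theta/2,&\theta\le1,\\[2pt] \dfrac{2\theta}{(\theta+1)(3\theta-1)},&\theta\ge1.\end{cases}
$$

1. For coverage functions with pairwise information, the optimal ratio is $(1+o(1))\,\phi\big(1+n/\Gamma(\tau)\big)$, uniformly over $2/n\le\tau\le1$. For fixed $\theta\ge2$ its limit is $\phi(1+\theta/4)$, and evaluating all sets of size $o(\sqrt n)$ does not improve this limit (Corollary III.4).
2. Under supermodularity of conditioning, $k$-wise information cannot guarantee more than $(1+o(1))U(\theta)$ when $k\tau\to0$. Pairwise information achieves $U(\theta)$ for $\theta\le2$, and at least $\frac{12}{13}U(\theta)$ for every $\theta$ (Corollary IV.3).

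We do not determine the exact ratio for coverage functions with $\theta<2$, or for the larger class with $\theta>2$.

Our algorithms subtract only a fraction of each pairwise overlap, whereas the pessimistic algorithm subtracts all of it. The analysis uses the overlaps *between* the chosen set and an optimal set. If those overlaps make the optimal set look unattractive, then part of the overlap within the chosen set must be concentrated in a small common region, where it costs little.

*Related Work:* The closest work is [1], and we know of no earlier impossibility result that matches a guarantee in terms of cardinality curvature. Supermodularity of conditioning was used for distributed planning by Corah and Michael [4]. It is the third-order case of the monotonicity conditions of Foldes and Hammer [5]; see also [6]. Optimal ratios for the traditional curvature, with unrestricted queries, are given in [7]. Feige and Tennenholtz [8] restrict queries in another way, to sets of size exactly $n$.

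For coverage functions, classical estimates of a union give two further benchmarks. The Chung–Erdős inequality [9] shows that the $n$ best singletons achieve $1/(1+\theta)$. Approximate inclusion–exclusion, due to Linial and Nisan [10], gives about $4/n$ from pairs by exhaustive search. Our ratio is asymptotically four times the first benchmark when $1/n\ll\tau\ll1$, and twice the second when $\tau\ge2/3$.

Local search on an auxiliary objective follows the approach of Filmus and Ward [11], although their objective is not computable from pairs. We also use the multilinear extension [12] and the idea of making a hard function exactly symmetric on the region that an algorithm observes [13].

## II. Problem Definition and Inapproximability

Let $f:2^X\to\mathbb R_{\ge0}$ be normalized, monotone and submodular, with $|X|\ge n$. Let $S^*$ be an $n$-element set of maximum value. The *overlap* of two elements is

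$$r(x,y)=f(x)+f(y)-f(\{x,y\}),$$

so that $r(x,x)=f(x)$. The 2-cardinality curvature of [1] is at most $\tau$ if $r(x,y)\le\tau f(x)$ for all $x\ne y$. Throughout, $0<\tau\le1$ and $\theta=n\tau$. For sets $S$ and $O$, write

$$
w(S)=\sum_{x\in S}f(x),\qquad r(S,O)=\sum_{x\in S,\ y\in O}r(x,y),\qquad r^\circ(S)=r(S,S)-w(S).
$$

The curvature bound gives

$$r^\circ(S)\le\theta\,w(S)\qquad\text{whenever }|S|\le n.\tag{1}$$

Define $\nabla_Bf(A)=f(A)-f(A\cup B)$. Monotonicity, submodularity and supermodularity of conditioning together say that $\nabla_B\nabla_C\nabla_Df\le0$ for all sets $B,C,D$. By telescoping, this is equivalent to the discrete derivatives of orders one, two and three being nonnegative, nonpositive and nonnegative, respectively. Let $\mathcal S$ be the class of normalized functions with this property. It is closed under duplicating elements.

The subclass $\mathcal C\subset\mathcal S$ of *coverage functions* consists of the functions

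$$f(S)=\sum_{z\subseteq X:\ z\cap S\ne\emptyset}\nu(z),\qquad \nu\ge0.$$

We call each $z$ a *point*. This subclass includes weighted set coverage, area coverage and probabilistic coverage.

**Definition II.1 (Optimal Ratio).** For $\mathcal F\in\{\mathcal C,\mathcal S\}$, let $R^k_{\mathcal F}(n,\tau)$ be the supremum of the numbers $\rho$ for which some randomized algorithm, given the values of $f$ on all sets of size at most $k$, returns a set $S$ with $|S|\le n$ and $\mathbb Ef(S)\ge\rho f(S^*)$. The guarantee must hold on every finite ground set and for every $f\in\mathcal F$ of curvature at most $\tau$. Computation is unrestricted.

We begin with the negative results.

**Proposition II.2.** *Let $2/n\le\tau\le2/3$ and $p=\frac1n+\frac{\tau}{4-2\tau}$. Then*

$$R^2_{\mathcal C}(n,\tau)\le\frac{\tau}{(1-\tau)n}+\frac{1-(1-p)^n}{1-\tau/2+\theta/4}.$$

*Proof.* For later use, we include a parameter $q\in[3\tau/2,1]$. The proposition is the case $q=1$. Set

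$$
v=\frac\tau q,\qquad \pi=\frac1{2-v},\qquad p=\frac1n+\frac{\tau\pi}2,\qquad
m=\frac{2(1-\pi)}p=\frac{(1-v)n}{1-v/2+\theta/4}.
$$

Since $\theta\ge2$ and $v\le2/3$, we have $p\le q$ and $\gamma:=1-v-m/n\ge0$.

Partition $X$ into clusters $X_1,\dots,X_H$ of size $n$. To define $f_h$, call $X_h$ *planted* and the other clusters *ordinary*. There are three types of points. For the first two, the total weight is distributed according to the law of a random subset of $X$.

- *Heavy points* have total weight $\tau/q^2$ and base rate $\pi q$. They contain each planted element independently with probability $q$.
- *Light points* have total weight $m$ and base rate $p$. They contain exactly one planted element, chosen uniformly.
- *Private points* are the singletons of the planted cluster, each with weight $\gamma$.

For a point of base rate $\bar t$, each ordinary cluster $X_g$ independently draws a rate $t_g$ of mean $\bar t$. With probability $1-\eta$ this rate is $\bar t$. Otherwise it is $q$ times a Bernoulli variable of mean $\bar t/q$. The elements of $X_g$ then join the point independently with probability $t_g$.

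An ordinary singleton has value $v\pi+mp=1$, and a planted singleton has value $v+m/n+\gamma=1$. Elements of two different ordinary clusters have overlap

$$\tau\pi^2+mp^2=\tau\pi+2(1-\pi)/n=:b.$$

A planted element and an ordinary element have overlap $\tau\pi+mp/n$, which also equals $b$. Two planted elements have overlap $\tau$. Two elements of the same ordinary cluster have overlap $(1-\eta)b+\eta q$. Since $b\le\tau\le q$, we can choose $\eta\in[0,1]$ to make this equal to $\tau$.

Thus $f_h$ has curvature $\tau$, and its pairwise information does not depend on $h$. The output $S$ of any pairwise algorithm therefore satisfies $\mathbb E|S\cap X_h|\le n/H$ for some $h$.

By Jensen's inequality, $S\setminus X_h$ misses a light point with probability at least $(1-p)^n$. Also $f_h(X_h)\ge m+n\gamma=(1-v)n$. The ratio achieved on $f_h$ is therefore at most

$$\frac{\tau}{q^2(1-v)n}+\frac{1-(1-p)^n}{1-v/2+\theta/4}+\frac1{H(1-v)}.\tag{2}$$

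Take $q=1$ and let $H\to\infty$. ∎

The next two results allow much larger queries. Their proofs are in the Appendix.

**Proposition II.3.** *Fix $\theta\ge2$. If $k=o(\sqrt n)$, then*

$$\limsup_{n\to\infty}R^k_{\mathcal C}(n,\theta/n)\le\phi(1+\theta/4).$$

**Proposition II.4.** *For every $\epsilon>0$ there is $\eta>0$ such that, for all $n$, all $k\ge2$ and all $\tau\le\eta/k$,*

$$R^k_{\mathcal S}(n,\tau)\le(1+\epsilon)\,U(\theta).$$

**Remark II.5 (Singleton Information).** Hide an $n$-element set $O$ at random in a large ground set, and consider

$$|S\cap O|+\frac{1-(1-\tau)^{|S\setminus O|}}{\tau}\qquad\text{and}\qquad |S\cap O|+\sum_{0\le i<|S\setminus O|}(1-i\tau)_+ .$$

These functions lie in $\mathcal C$ and $\mathcal S$, respectively. Both have curvature $\tau$, and all their singleton values equal one. Hence $R^1_{\mathcal C}\le1/\theta$ and $R^1_{\mathcal S}\le1/(2\theta)+1/n$.

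## III. Pairwise Algorithms for Coverage Functions

### A. Discounted Algorithm

For a discount $\delta\ge0$, let

$$\Phi_\delta(S)=w(S)-\tfrac\delta2\,r^\circ(S).$$

The *discounted algorithm* starts from any $n$-element set. It exchanges one element for another as long as this increases $\Phi_\delta$. At $\delta=0$ it selects the best singletons. At $\delta=1$ the marginal returns of $\Phi_\delta$ are the pessimistic estimates of [1].

The following lemma reduces its analysis to an inequality about two sets.

**Lemma III.1.** *Let $f$ have curvature at most $\tau$. Suppose that all $n$-element sets $S,O$ satisfy*

$$f(S)\ge A\,w(S)-\rho\big(w(O)-f(O)\big)-\alpha\, r^\circ(S)+\beta\, r(S,O)-\xi\, r^\circ(O),\tag{3}$$

*where $\rho>0$, $\alpha\ge\beta\ge0$, $\xi\ge0$ and*

$$A=\rho+\theta(\alpha-\beta+\xi).\tag{4}$$

*Then the discounted algorithm with $\delta=\beta/(\rho+\theta\xi)$ achieves ratio $\rho$.*

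*Proof.* Let $S$ be the output and let $O=S^*$. Choose a bijection $o:S\to O$ that fixes $S\cap O$. Local optimality gives, for each $x\in S$,

$$f(o(x))-\delta\sum_{y\in S\setminus\{x\}}r(o(x),y)\le f(x)-\delta\sum_{y\in S\setminus\{x\}}r(x,y).$$

Summing over $x$ and using $r\ge0$, we get

$$w(S)-\delta r^\circ(S)-w(O)+\delta r(S,O)\ge0.\tag{5}$$

Apply (1) to the terms $(\alpha-\beta)r^\circ(S)$ and $\xi r^\circ(O)$ in (3). By (4), the result says that $f(S)-\rho f(O)$ is at least $\rho+\theta\xi$ times the left side of (5). ∎

### B. Performance of the Discounted Algorithm

**Theorem III.2.** *On coverage functions of curvature at most $\tau$, the discounted algorithm with a suitable $\delta$ achieves ratio at least*

$$\Big(1+\frac8\theta\Big)^{-2}\,\frac{\Gamma(\tau)}n.$$

*Proof.* Write $\Gamma=\Gamma(\tau)$. Set $d=4/\bar\tau-2$ and $\zeta=(d^2/4-d)/(1-\bar\tau)$. Then $4\le d\le\min\{\Gamma,4/\tau\}$ and $\zeta\ge0$, with $\zeta=0$ when $\tau\ge2/3$. Substitution gives

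$$\Gamma+\tau\zeta=2d,\qquad \Gamma+\zeta=d+d^2/4.\tag{6}$$

Let $s=d/(n+2d)$ and $u=1-2s$, so that $s=ud/n$. Choose

$$\alpha=\beta=s^2,\qquad A=2s-2s^2,\qquad \xi=\frac{u^2\zeta}{n^2},\qquad \rho=s+\frac{u^2(\Gamma-d)}n.$$

The first identity in (6) gives $\rho+\theta\xi=s+us=A$, which is (4). The second gives $\rho+n\xi=s+ns^2/4$. Since $\rho\ge s$, interpolation yields

$$\rho+\xi J\ge s+s^2J/4\qquad\text{for }0\le J\le n.\tag{7}$$

We verify (3) one point at a time. For a point $z$, put $i=|z\cap S|$ and $j=|z\cap O|$. Per unit weight, its contributions to $w(S)$, $w(O)$, $r^\circ(S)$, $r(S,O)$ and $r^\circ(O)$ are $i$, $j$, $i(i-1)$, $ij$ and $j(j-1)$.

If $i=0$, its contribution to the right side of (3) is nonpositive. If $i\ge1$, its contribution to the left side minus the right side is

$$(1-si)^2-s^2i(j-1)+\rho(j-1)_++\xi j(j-1).$$

This is nonnegative for $j=0$. For $J=j-1\ge0$, it is at least

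$$\big(1+sJ/2-si\big)^2+J\big(\rho+\xi J-s-s^2J/4\big),$$

which is nonnegative by (7).

Lemma III.1 now gives ratio $\rho\ge u^2\Gamma/n$. Finally, $u=(1+2d/n)^{-1}\ge(1+8/\theta)^{-1}$. ∎

The discount used here is $\delta=s/(2-2s)$, which is about $2/\theta$ when $1/n\ll\tau\ll1$.

### C. Fractional Algorithm

For bounded $\theta$, we optimize the discounted objective over fractional solutions. Set

$$\lambda=1+\theta/4,\qquad \rho=\phi(\lambda),\qquad \alpha=-\phi'(\lambda),\qquad \mu=\rho+\alpha\theta/4.$$

The *fractional algorithm* maximizes

$$\mu\sum_{x\in X}p_xf(x)-\frac\alpha2\sum_{x,y\in X}p_xp_y\,r(x,y)\qquad\text{subject to }p\ge0,\ \sum_xp_x=n.\tag{8}$$

It then returns the set formed by $n$ independent draws from the distribution $p/n$. For a coverage function, $(r(x,y))$ is a Gram matrix, so the objective in (8) is concave.

**Theorem III.3.** *On coverage functions of curvature at most $\tau$, the fractional algorithm achieves expected ratio at least $\phi(1+\theta/4)$.*

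*Proof.* For a point $z$, put $t=\sum_{x\in z}p_x$ and $j=|z\cap S^*|$. The output covers $z$ with probability $1-(1-t/n)^n\ge1-e^{-t}$. First-order optimality in (8), in the direction of the indicator vector of $S^*$, and inequality (1) give

$$\sum_z\nu(z)(\mu-\alpha t)(t-j)\ge0,\qquad \sum_z\nu(z)\big(\theta j-j(j-1)\big)\ge0.\tag{9}$$

It therefore suffices to prove, for all $t\ge0$ and all integers $j\ge0$, that

$$1-e^{-t}-\rho\,\mathbf 1[j\ge1]\ \ge\ (\mu-\alpha t)(t-j)+\frac\alpha4\big(\theta j-j(j-1)\big).\tag{10}$$

The function $\phi(t)=\int_0^1e^{-st}\,ds$ is convex and strictly decreasing. Hence $\alpha>0$, and

$$G(t):=1-e^{-t}-(\rho+\alpha\lambda)t+\alpha t^2=t\big[\phi(t)-\phi(\lambda)-\phi'(\lambda)(t-\lambda)\big]\ge0.$$

The left side of (10) minus the right side equals

$$G(t)+\alpha t(1-j)+\rho(j-1)_++\frac\alpha4\,j(j-1).$$

This is nonnegative for $j=0$. For $J=j-1\ge0$, it is at least

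$$G(t)+J(\rho-\alpha t)+\frac\alpha4J^2\ \ge\ G(t)-\frac{(\alpha t-\rho)_+^2}{\alpha}.$$

For $t\le\rho/\alpha$, the last expression equals $G(t)\ge0$. For larger $t$, its derivative is $e^{-t}+\rho-\alpha\lambda=e^{-t}+e^{-\lambda}>0$. This proves (10). ∎

The two algorithms together match the negative results.

**Corollary III.4.** *As $n\to\infty$, uniformly over $2/n\le\tau\le1$,*

$$R^2_{\mathcal C}(n,\tau)=(1+o(1))\,\phi\Big(1+\frac n{\Gamma(\tau)}\Big).$$

*Moreover, for fixed $\theta\ge2$ and $2\le k=o(\sqrt n)$, we have $R^k_{\mathcal C}(n,\theta/n)\to\phi(1+\theta/4)$.*

*Proof.* For the first claim, it suffices to consider sequences along which $n\tau$ has a limit in $[2,\infty]$.

If the limit is a finite number $\theta$, then $\tau\to0$ and $n/\Gamma(\tau)\to\theta/4$. The bounds in Proposition II.2 and Theorem III.3 both tend to $\phi(1+\theta/4)$.

If the limit is infinite, then $n/\Gamma(\tau)\ge n\tau/8\to\infty$, so the claimed value is asymptotic to $\Gamma(\tau)/n$. Proposition II.2, applied with $\bar\tau$, gives $R^2_{\mathcal C}\le\Gamma(\tau)/n$. Theorem III.2 gives the matching lower bound.

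The second claim follows from Proposition II.3 and Theorem III.3. ∎

**Remark III.5.** The scale $\sqrt n$ is the right one. When $k/\sqrt n\to\infty$, intersections of at most $k$ sets determine the size of a union of $n$ sets within a factor $1+o(1)$ [10]. Exhaustive search then has ratio $1-o(1)$.

## IV. Pairwise Algorithms under Supermodularity of Conditioning

### A. A Lower Bound Involving Two Sets

A function in $\mathcal S$ need not have a representation by points of nonnegative weight, so the pointwise arguments of Section III are unavailable. We use the factorization $a^3+b^3=(a+b)(a^2-ab+b^2)$, applied to partial derivatives.

**Lemma IV.1.** *Let $f\in\mathcal S$, let $S,O\subseteq X$, and let $0\le\sigma<1$ and $0\le T\le1$. Define*

$$B=w(S)-2\sigma\big(w(O)-f(O)\big),\qquad E=r^\circ(S)-\sigma\, r(S,O)+\sigma^2r^\circ(O).$$

*Then*

$$f(S)\ge T\Big(1-\frac{\sigma T}2\Big)B-\frac{T^2}2E.$$

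*Proof.* Sample each element of $S$ with probability $x$ and each element of $O$ with probability $y$, all independently. Let $F(x,y)$ be the expected value of the union. Its partial derivatives are sums of expected discrete derivatives of $f$, where elements of $S\cap O$ are duplicated. Thus on $[0,1]^2$ its first and third partial derivatives are nonnegative, and its second partial derivatives are nonpositive. At the origin,

$$F_x=w(S),\quad F_y=w(O),\quad F_{xx}=-r^\circ(S),\quad F_{xy}=-r(S,O),\quad F_{yy}=-r^\circ(O).$$

Along the ray $(s,\sigma s)$, define

$$Q(s)=F_{xx}-\sigma F_{xy}+\sigma^2F_{yy},\qquad M(s)=F_x-2\sigma F_y.$$

The mixed third derivatives cancel in $Q'$, leaving $Q'=F_{xxx}+\sigma^3F_{yyy}\ge0$. Hence $Q(s)\ge Q(0)=-E$. For $0\le t\le s\le1$, the signs $F_{yy}\le0$ and $F_{xyy}\ge0$ give

$$M'(t)=Q(t)-3\sigma^2F_{yy}(t,\sigma t)\ge-E-2\sigma^2F_{yy}(s,\sigma t).$$

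Integrating over $t\in[0,s]$, we obtain

$$F_x(s,\sigma s)-2\sigma F_y(s,0)\ge w(S)-2\sigma w(O)-sE.\tag{11}$$

Write $F_0(s)=F(s,0)$ and $F_1(s)=F(s,1)$. Since $F_x$ is convex in $y$ and $F$ is concave in $y$,

$$F_x(s,\sigma s)\le(1-\sigma s)F_0'(s)+\sigma sF_1'(s),\qquad F_y(s,0)\ge F_1(s)-F_0(s).$$

The function $F_1$ is concave and nondecreasing, with $F_1(0)=f(O)$. Therefore $0\le sF_1'(s)\le F_1(s)-f(O)$. Substituting these bounds into (11) gives

$$(1-\sigma s)F_0'(s)+2\sigma F_0(s)\ge B-sE.\tag{12}$$

The quadratic $G(s)=Bs-\frac12(E+\sigma B)s^2$ satisfies (12) with equality. It follows that $(F_0-G)/(1-\sigma s)^2$ is nondecreasing, and it vanishes at $s=0$. Hence $f(S)=F_0(1)\ge F_0(T)\ge G(T)$. ∎

At $\sigma=0$ and $T=1$, the lemma recovers the sum of the pessimistic marginal bounds in [1].

### B. Approximation Performance

**Theorem IV.2.** *On functions in $\mathcal S$ of curvature at most $\tau$, the discounted algorithm with a suitable $\delta$ achieves ratio $U(\theta)$ if $\theta\le2$, and ratio $8/(13\theta+4)$ if $\theta\ge2$.*

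*Proof.* Given $\sigma$ and $T$, set

$$A=T-\frac{\sigma T^2}2,\qquad \alpha=\frac{T^2}2,\qquad \beta=\sigma\alpha,\qquad \xi=\sigma^2\alpha.$$

Then (4) holds with $\rho=T-\Lambda T^2/2$, where $\Lambda=\sigma+\theta(1-\sigma+\sigma^2)$. Since $w(O)\ge f(O)$, Lemma IV.1 implies (3) whenever $2\sigma A\le\rho$.

For $\theta\le1$, take $\sigma=0$ and $T=1$. This gives $\rho=1-\theta/2$.

For $\theta\ge1$, take $\sigma=\min\{\frac{\theta-1}{2\theta},\frac14\}$. Then $\Lambda\ge1$, so we may take $T=1/\Lambda$. This gives $\rho=T/2\ge2\sigma A$. If $\theta\le2$, then $\Lambda=(\theta+1)(3\theta-1)/(4\theta)$. If $\theta\ge2$, then $\Lambda=(13\theta+4)/16$. Lemma III.1 completes the proof. ∎

**Corollary IV.3.** *Suppose that $k\ge2$ and $k\tau\to0$. If $\theta\le2$, then $R^k_{\mathcal S}(n,\tau)=(1+o(1))U(\theta)$. For all $\theta$,*

$$\tfrac{12}{13}\,U(\theta)\le R^k_{\mathcal S}(n,\tau)\le(1+o(1))\,U(\theta).$$

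*Proof.* Combine Proposition II.4 with Theorem IV.2. For $\theta\ge2$, the quotient of $8/(13\theta+4)$ and $U(\theta)$ is $1-(\theta-2)^2/(13\theta^2+4\theta)\ge12/13$. ∎

### C. Comparison with Earlier Algorithms

*Tightness of Bounds:* The table gives rounded limiting ratios as $n\to\infty$ with $\theta$ fixed.

| | $\theta=2$ | $\theta=4$ | $\theta=10$ | large $\theta$ |
|---|---|---|---|---|
| Pessimistic guarantee [1] | 0.221 | 0.118 | 0.049 | $1/(2\theta)$ |
| Optimal ratio on $\mathcal S$ | 0.267 | 0.143–0.145 | 0.060–0.063 | $8/(13\theta)$ to $2/(3\theta)$ |
| Chung–Erdős guarantee on $\mathcal C$ | 0.333 | 0.200 | 0.091 | $1/\theta$ |
| Optimal ratio on $\mathcal C$ | 0.518 | 0.432 | 0.277 | $4/\theta$ |

For large $\theta$, assuming only supermodularity of conditioning costs an asymptotic factor of at least six relative to coverage. By Remark II.5, pairs are strictly more useful than singletons in both classes.

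*Need for Discounting:* A sharper analysis of the pessimistic algorithm cannot give Corollary III.4. Add to the instance of Proposition II.2 another $n$ elements that have negligible value and overlap nothing. All original overlaps are at least $b\ge\tau/2$. Once more than $2/\tau$ original elements have been chosen, the remaining ones have negative pessimistic estimates, and the algorithm turns to the negligible elements. When $1/n\ll\tau\ll1$, its ratio is therefore at most $(2+o(1))/\theta$, half of the optimal ratio.

## V. Time Complexity

Both algorithms run in polynomial time at an additive loss of $\epsilon$ in the ratio. Let $M=\max_xf(x)\le f(S^*)$. All overlaps lie in $[0,M]$.

In the discounted algorithm, accept only exchanges that improve $\Phi_\delta$ by more than $\epsilon M/n$. Our parameter choices satisfy $\delta\le1$, so $\Phi_\delta$ varies by at most $n^2M$. There are at most $n^3/\epsilon$ exchanges, each found in time $O(n|X|)$. Inequality (5) then holds up to an error $\epsilon M$, and its multiplier satisfies $\rho+\theta\xi\le A\le1$.

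The fractional algorithm needs only the first inequality in (9), up to an error $\epsilon M$. That error is bounded by the Frank–Wolfe duality gap. For a concave quadratic whose second derivative along differences of feasible points is at most $C$ in absolute value, one of the first $K$ Frank–Wolfe iterates has gap $O(C/K)$ [14]. Here $C=O(n^2M)$, and each iteration takes time $O(|X|)$. The total time is $O(n^2|X|/\epsilon)$.

## VI. Conclusions and Future Work

We found the asymptotically optimal pairwise ratio for coverage functions at every cardinality curvature $\tau\ge2/n$. For small curvature under supermodularity of conditioning, we found it for $n\tau\le2$ and within a factor $12/13$ elsewhere. The authors of [1] proposed building algorithms on $k$-wise lower bounds. For fixed $n\tau$ in the ranges where our bounds meet, such algorithms cannot improve the limiting worst-case ratio until $k$ is of order $\sqrt n$ for coverage functions, or of order $n$ for the larger class.

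The exact ratios for $\mathcal C$ with $\theta<2$ and for $\mathcal S$ with $\theta>2$ remain open.

## Appendix

### Proof of Proposition II.3

We may assume $k\ge2$. Fix $H$, $L\ge3\theta/2$ and $\epsilon>0$. Take the functions $f_h$ of Proposition II.2 with $q=L/n$. We add small coverage functions that make them agree on all sets of size at most $k$. Implied constants may depend on $\theta$, $H$ and $L$.

For $t\in[0,1]^H$, put

$$P_S(t)=1-\prod_g(1-t_g)^{|S\cap X_g|}.$$

Then $f_h(S)=\mathcal L_hP_S$, where

$$\mathcal L_hP=\frac\tau{q^2}\,\mathbb EP(t)+m\,\mathbb E\Big[P(t')+\frac1n\partial_hP(t')\Big]+\gamma\,\partial_hP(0).$$

Here $t$ is the vector of rates of a heavy point, with $t_h=q$, and $t'$ is that of a light point, with $t'_h=0$. Both lie in $[0,q]^H$. The evaluations in $\mathcal L_h$ have total weight $O(n)$, and the derivatives have total weight $O(1)$.

The functional $\mathcal L_h-\mathcal L_1$ vanishes on constants and on every $P_S$ with $|S|\le2$. These span the polynomials of degree at most two. Taylor's theorem gives

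$$|(\mathcal L_h-\mathcal L_1)P|=O(n^{-2})\,M_3(P),\tag{13}$$

where $M_3(P)$ is the largest absolute value of a third partial derivative of $P$ on $[0,q]^H$.

Let $\omega(t)=(k^{-2}+\max_gt_g)^2$. We claim that $M_3(P)=O(k^2)$ whenever $\deg P\le k$ and $|P|\le\omega$ on $[0,1]^H$. With $T_k$ the Chebyshev polynomial, define

$$W(s)=\frac{1-T_k(1-2s)}{2k^2s},\qquad V(t)=\prod_gW(t_g)^2.$$

The polynomial $W$ has degree $k-1$, and $W(\sin^2a)=\sin^2(ka)/(k^2\sin^2a)$. Hence $W(0)=1$ and $0\le W(s)\le\min\{1,1/(k^2s)\}$ on $[0,1]$. It follows that $0\le V\le1$ and $|PV|\le4k^{-4}$ on the cube.

Markov's inequality [15] states that a polynomial $p$ of degree $d$ satisfies $\|p'\|_\infty\le2d^2\|p\|_\infty$ on $[0,1]$. For $j\le3$, the partial derivatives of order $j$ are therefore $O(k^{2j})$ for $V$ and $O(k^{2j-4})$ for $PV$. Since $k^2q\to0$, we have $V\ge1/2$ on $[0,q]^H$ for large $n$. The quotient rule applied to $P=PV/V$ proves the claim.

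By (13) and the claim, $\mathcal L_h-\mathcal L_1$ has norm $O(k^2/n^2)$ on polynomials of degree at most $k$, equipped with the norm $\sup|P|/\omega$. The Hahn–Banach and Riesz theorems give a signed measure $\nu_h$ on the cube that represents it on these polynomials and satisfies

$$\int\omega\,d|\nu_h|=O(k^2/n^2).$$

The measure $\tilde\nu_h=\sum_g\nu_g^+-\nu_h$ is nonnegative, so

$$\tilde f_h(S)=f_h(S)+\epsilon|S|+\int P_S\,d\tilde\nu_h$$

is a coverage function. For $|S|\le k$ it equals $f_1(S)+\epsilon|S|+\sum_g\int P_S\,d\nu_g^+$, which does not depend on $h$.

The integral adds at most $\int\omega\,d\tilde\nu_h=o(1/n)$ to the overlap of any two distinct elements. All singleton values are at least $1+\epsilon$. Thus $\tilde f_h$ has curvature at most $\theta/n$ for large $n$.

Since $\omega\ge k^{-4}$, the integral adds $O(k^6/n^2)=o(n)$ to any value. Bound (2) therefore holds for $k$-wise algorithms, with an additional term $\epsilon/(1-v)+o(1)$. Let $n\to\infty$, and then let $\epsilon\to0$ and $H,L\to\infty$. In these limits $v\to0$ and $np\to1+\theta/4$, so the bound tends to $\phi(1+\theta/4)$. ∎

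### Proof of Proposition II.4

It suffices to obtain the factor $1+O(\epsilon)$ for $\epsilon<1/2$. Set

$$\tau'=\frac\tau{1+\epsilon},\qquad \theta'=n\tau',\qquad v=\min\{1,1/\theta'\},\qquad \pi=\frac{1-v}2,\qquad \lambda=1-\pi^2.$$

Then $\lambda\ge\max\{v,3/4\}$, so $\gamma:=1-\frac v{2\lambda}-(1-\pi)\epsilon$ is nonnegative. For $x\ge0$ and $0\le y\le1/v$, define

$$
F(x,y)=\frac{1-(1-\lambda x)_+^2(1-vy)}{2\lambda}
+\frac{\epsilon^2}2\Big[1-\Big(1-\frac{\pi x}\epsilon\Big)_+^2\Big(1-\frac y\epsilon\Big)_+^2\Big]+\gamma y.
$$

Each factor in the two products is nonnegative, nonincreasing and convex, and has a concave derivative. The differences of $F$ of orders one, two and three therefore have the signs required in $\mathcal S$. At the origin,

$$F_x=F_y=1+\pi\epsilon,\qquad -F_{xx}=\lambda+\pi^2=1,\qquad -F_{xy}=v+2\pi=1,\qquad -F_{yy}=1.$$

Elsewhere, the second partial derivatives lie in $[-1,0]$ wherever they exist.

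On $x+y\le\epsilon$, the function $D(x,y)=F(x,y)-F(x+y,0)$ is thus a polynomial with no terms of degree below three. Its coefficients are bounded in terms of $\epsilon$ alone.

Fix a smooth function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $\eta\le\epsilon/2$, the third partial derivatives of $\chi((x+y)/\eta)D(x,y)$ are bounded in absolute value by a constant $C=C(\epsilon)$, independent of $\eta$. Put

$$Z(x,y)=\frac C6\Big[(2\eta)^3-(2\eta-x-y)_+^3\Big]-\chi\Big(\frac{x+y}\eta\Big)D(x,y).$$

This function is twice continuously differentiable, vanishes at the origin, and is constant for $x+y\ge2\eta$. For $x+y<2\eta$, its third partial derivatives lie in $[0,2C]$. Integrating inward from the line $x+y=2\eta$ shows that its second partial derivatives lie in $[-4C\eta,0]$ and its first partial derivatives lie in $[0,8C\eta^2]$.

For an $n$-element set $O$, it follows that

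$$f_O(S)=\frac1{\tau'}\,(F+Z)\big(\tau'|S\setminus O|,\ \tau'|S\cap O|\big)$$

belongs to $\mathcal S$. On $x+y\le\eta$, the sum $F+Z$ depends only on $x+y$. Since $k\tau\le\eta$, the $k$-wise information does not depend on $O$.

Distinct elements have overlap at most $\tau'(1+4C\eta)$, and singletons have value at least $1-\eta(1+4C\eta)$. For $\eta$ small in terms of $\epsilon$, the curvature is therefore at most $(1+\epsilon)\tau'=\tau$.

The hidden set has value

$$f_O(O)\ge n\Big(\frac v{2\lambda}+\gamma\Big)\ge(1-\epsilon)n.$$

For a set of at most $n$ elements disjoint from $O$, the first term of $F$ contributes at most

$$\frac{1-(1-\lambda\theta')_+^2}{2\lambda\tau'}=nU(\theta').$$

For small $\eta$, the remaining terms of $F+Z$ together have slope and height at most $\epsilon$ on the axis $y=0$. They contribute at most $\epsilon n\min\{1,1/\theta'\}\le2\epsilon nU(\theta')$. Since $\theta U(\theta)$ is nondecreasing, $U(\theta')\le(1+\epsilon)U(\theta)$.

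Finally, choose $O$ uniformly at random. The output $S$ of any $k$-wise algorithm is independent of $O$, so $\mathbb E|S\cap O|\le n^2/|X|$. Letting $|X|\to\infty$ gives

$$R^k_{\mathcal S}(n,\tau)\le\frac{(1+2\epsilon)(1+\epsilon)}{1-\epsilon}\,U(\theta).\qquad\blacksquare$$
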